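# The Price of a Common Multicast Policy in the Social Query Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Social Query Model (SQM) of Banerjee and Basu, a query travels through unreliable nodes in search of an expert. When each node forwards to one neighbor, a single routing policy maximizes every node's probability of getting an answer. Banerjee and Basu asked for a comparable guarantee when each node forwards to $k$ neighbors. We show that none exists if nodes ignore duplicate copies of a query, and we determine how much is lost. For $n$ nodes and $2\le k\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed, the best common policy loses a worst-case factor of $n^{\Theta(\log n)}$ against the sources' individual optima. The lower bound holds on acyclic networks, even if nodes randomize independently. The upper bound is attained by a deterministic policy on every network. For fixed $k\ge2$, randomness shared by all nodes reduces the worst-case loss to $n$, up to logarithmic factors.

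## 1. INTRODUCTION

Decentralized search is simplest when a node can forward a query without knowing who asked it. The SQM [1] justifies this for unicast routing. It has a policy that is optimal for all sources at once, and a distributed algorithm approximates that policy with exponentially small additive error. Banerjee and Basu also tested a greedy multicast policy, and left open the design of one with a similar guarantee [1, Sections 4.4 and 6].

Multicast introduces a new effect. Copies of a query can meet at a node, where one copy is as good as many. The value of a link then depends on where the other copies have gone, and hence on the source. It is not clear how much this matters: success probabilities can be exponentially small, and small disagreements might accumulate along every route.

We show that the worst-case cost of a common policy is quasi-polynomial. Suppose that nodes ignore duplicates and forward to at most $k$ neighbors, where $2\le k\le n^{1-\varepsilon}$. If $q\ge2$ sources must be served, the best common policy loses a worst-case factor of
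$$n^{\Theta(\log q)}.$$
Two sources already force a polynomial loss. Additive guarantees fail as well. For fixed $k$, there are networks in which each source could succeed with probability $1-o(1)$, while every common policy gives the average source probability $o(1)$. These bounds hold regardless of the computation spent on choosing the policy.

Section 2 defines the multicast model, and Section 3 gives the matching bounds. Section 4 treats shared randomness, menus of policies, uniformly unreliable links and weaker forms of duplicate suppression. Sections 5 and 6 discuss related work and open problems. All proofs are in the Appendix.

## 2. THE MULTICAST SOCIAL QUERY MODEL

Let $V$ be a set of $n$ nodes, and let $N_v$ be the set of nodes to which $v$ has a link. Links are directed. A symmetric neighbor relation can be obtained by adding reverse links with response rate zero. The model has four components.

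(i) **Expertise and Correctness**: When $v$ acts on a query, it responds with probability $e_v$ and otherwise forwards. A response is correct with probability $w_v$.

(ii) **Policy**: A *$k$-cast policy* $\Pi$ gives each $v$ a distribution over subsets of $N_v$ of size at most $k$. To forward, $v$ draws a subset and sends a copy to each member. The policy is *deterministic* if every distribution is a point mass.

(iii) **Response Rate**: A copy sent from $v$ to $u$ is accepted with probability $r_{vu}$, the *rate* of the link.

(iv) **Duplicates**: A node acts when it initiates the query or first accepts it. It ignores later copies.

All these random choices are independent. Banerjee and Basu do not specify how multicast treats duplicates. Rule (iv) is the usual one for flooding and for independent cascades [9], and we relax it in Section 4.2. Our lower bounds use acyclic networks. On these, rule (iv) is vacuous for $k=1$, and the success probabilities obey the recursion of [1].

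It helps to make all random choices in advance. Let $\top$ be an extra symbol standing for a correct answer. Define the *out-set* $O_v$ to be $\{\top\}$ if $v$ would respond correctly, and $\emptyset$ if it would respond incorrectly. Otherwise, $O_v$ is the set of nodes that would receive and accept a copy from $v$. The out-sets are independent. A link $(v,u)$ is *open* if $u\in O_v$.

A query from $s$ is answered correctly exactly when there is an open path from $s$ to $\top$. We write $P_\Pi(s)$ for the probability of this event, and set
$$P^*(s)=\max_\Pi P_\Pi(s),$$
where $\Pi$ ranges over $k$-cast policies. Since $P_\Pi(s)$ is linear in each node's distribution, a deterministic policy attains the maximum. Throughout, $\log$ has base 2.

## 3. ANALYSIS AND CONSTRUCTIONS

We measure a policy by the source that it serves worst.

**Definition 1** The *loss* of $\Pi$ on a set $Q$ of sources is $\max_{s\in Q}P^*(s)/P_\Pi(s)$, with $0/0=1$. Let $\Gamma_k(n,q)$ be the supremum, over networks with at most $n$ nodes and source sets of size at most $q$, of the smallest loss of a $k$-cast policy.

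A simultaneously optimal policy has loss 1. There are two questions to settle:

(i) How large a loss can a network force?

(ii) What loss can always be achieved?

### 3.1 Non-existence of a Near-Optimal Policy

We first build a gadget with two inputs $a,b$ and an output $o$. It contains a long corridor with side exits. A query from $a$ does best by crossing the whole corridor, which requires almost all of the corridor's forwarding capacity. A query from $b$ starts everywhere in the corridor. It does best by using the side exits, because the corridor ends in a single node where duplicates are discarded.

Let $k\ge2$. Call an integer $g\ge2$ *admissible* if $g\ge\log^2(kg^5)$, which implies $g\ge36$. Put $D=g^2$, and let $N=k^h$ be the least power of $k$ with $N\ge D^2$. All nodes of the gadget have expertise zero. Its links are as follows.

1. **Corridor.** There are layers $L_0,\dots,L_D$, each a copy of $\{1,\dots,k\}^h$. For $i<D$, node $x_1\cdots x_h$ of $L_i$ has a *forward link* of rate $1/k$ to each of the $k$ nodes $x_2\cdots x_hy$ of $L_{i+1}$.
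2. **End exit.** Every node of $L_D$ has a link of rate 1 to a node $z$, which has a link of rate $1/g$ to $o$.
3. **Side exits.** There are $k$ relay nodes, each with a link of rate 1 to $o$. Every node of $L_0\cup\dots\cup L_{D-1}$ has a *side link* of rate $1/(kND)$ to each relay.
4. **Inputs.** Node $a$ is the root of a binary tree with leaf set $L_0$. Node $b$ is the root of a binary tree with leaf set $L_0\cup\dots\cup L_{D-1}$. The internal nodes are new. Tree links have rate 1 and point away from the root.

The gadget is acyclic. Since $N<kg^4$, it has $2N(D+1)+k\le3kg^6$ nodes. Let $A_\Pi$ and $B_\Pi$ be the probabilities of reaching $o$ from $a$ and from $b$. Let $A^*$ and $B^*$ be their maxima over $k$-cast policies.

**Lemma 1** *For admissible $g$, we have $A^*\ge1/(3g)$ and $B^*\ge1/2$. Every $k$-cast policy satisfies $A_\Pi\le2/g^2$ or $B_\Pi\le2/g$. Hence*
$$\min\{A_\Pi/A^*,\;B_\Pi/B^*\}\le\eta:=6/g.$$

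Next, we arrange gadgets in a binary tree. The network $\mathcal T_d$ has a node $s_x$ for every binary string $x$ of length at most $d$. For each $x$ of length less than $d$, it has a separate gadget with output $s_x$ and inputs $a=s_{x0}$ and $b=s_{x1}$. The root $s_\emptyset$ is the only expert, with expertise and correctness 1. The sources are the $2^d$ nodes $s_x$ with $|x|=d$. This network is acyclic and has at most $3kg^62^d$ nodes.

**Lemma 2** *For a $k$-cast policy $\Pi$ on $\mathcal T_d$, let $\rho_\Pi(x)=P_\Pi(s_x)/P^*(s_x)$. Then, for every $p>0$,*
$$\min_{|x|=d}\rho_\Pi(x)\le\eta^d,\qquad\sum_{|x|=d}\rho_\Pi(x)^p\le(1+\eta^p)^d.$$

Each level roughly doubles the size of the network but multiplies the loss by $g/6$, and $g$ can be a power of $n$. This gives the main lower bound.

**Theorem 1** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$, all $2\le k\le n^{1-\varepsilon}$ and all $2\le q\le n$,*
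$$\Gamma_k(n,q)\ge n^{(\varepsilon^2/78)\log q}.$$
*For fixed $k\ge2$, we have $\Gamma_k(n,n)\ge n^{(1/24-o(1))\log n}$. Both bounds hold on acyclic networks with one expert.*

The guarantee in [1] is additive, and the probabilities in $\mathcal T_d$ are small. Taking parallel copies turns the multiplicative gap into a nearly maximal additive one.

**Theorem 2** *For each fixed $k\ge2$ there is $c>0$ such that, for all sufficiently large $n$, some acyclic network with at most $n$ nodes has a source set $Q$ with the following properties. Every $s\in Q$ has $P^*(s)\ge1-n^{-c}$, while every $k$-cast policy satisfies*
$$\frac1{|Q|}\sum_{s\in Q}P_\Pi(s)\le n^{-c}.$$

### 3.2 A Policy with Matching Loss

We now show that conflicts cannot accumulate faster than they do in $\mathcal T_d$, even in networks with cycles.

For $T\subseteq V$, write $v\leadsto_Tu$ if there is an open path from $v$ to $u$ all of whose nodes, except possibly the last, lie in $T$. Paths of length zero are allowed. Let $P_\Pi^T(v,u)$ be the probability of this event. We abbreviate $P^T_\Pi(v)=P^T_\Pi(v,\top)$ and $P_\Pi(v,u)=P^V_\Pi(v,u)$. Note that $P^T_\Pi(v)>0$ implies $v\in T$.

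The first lemma is an exploration inequality of a type that goes back to Hammersley [7].

**Lemma 3** *For every policy $\Pi$, node $v$ and sets $T'\subseteq T\subseteq V$,*
$$P^T_\Pi(v)\le P^{T'}_\Pi(v)+\sum_{u\in T\setminus T'}P^{T'}_\Pi(v,u)\,P^T_\Pi(u).$$

A policy that is optimal for $s$ may be very poor for other nodes. The next lemma finds a region around $s$ on which it is good for everyone, whatever the rest of the network does.

**Lemma 4** *For every $s$ with $P^*(s)>0$, there are a deterministic $k$-cast policy $\Pi_s$ and a set $T_s\ni s$ such that*
$$P^{T_s}_{\Pi_s}(v)\ge\frac{P^*(v)}{4n^2}\qquad\text{for all }v\in T_s.$$

After discarding sources with $P^*(s)=0$, we combine these policies as follows:

1. Put the sources in a uniformly random order.
2. Let the *owner* of $v$ be the first source $c$ with $v\in T_c$.
3. Let each node follow its owner's policy. Nodes without an owner forward to nobody.

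A query loses at most a polynomial factor each time it passes to an earlier owner. For some order, every source needs only $O(\log q)$ such steps.

**Theorem 3** *For every $k\ge1$, every network with $n$ nodes and every set of $q$ sources, some deterministic $k$-cast policy has loss at most $(4n^3)^{\log(q(q+1))}$.*

Theorems 1 and 3 give $\Gamma_k(n,q)=n^{\Theta(\log q)}$ for $2\le k\le n^{1-\varepsilon}$ and $2\le q\le n$, with constants depending only on $\varepsilon$. Theorem 3 is an existence result. Its construction starts from the sources' optimal policies, and we do not claim that it runs in polynomial time.

## 4. EXTENSIONS

### 4.1 Lotteries and Menus

We consider two ways to give the network more freedom. In a *lottery*, one $k$-cast policy is drawn for the whole network, independently of the source, and each source is credited with its expected success probability. In a *menu*, several $k$-cast policies are installed, and each source picks the one under which its query is routed. Loss is defined as before.

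**Theorem 4** *Fix $k\ge2$ and $\varepsilon\in(0,1)$, and let every node be a source.*

*(a) Every network with $n$ nodes has a lottery with loss at most $n$. On some acyclic networks with at most $n$ nodes, every lottery has loss $\Omega(n/\log^6n)$.*

*(b) On some acyclic networks with at most $n$ nodes, every menu of at most $n^{1-\varepsilon}$ policies has loss $n^{\Omega(\log n)}$.*

In contrast to (b), a menu of $n$ policies can always achieve loss 1.

### 4.2 The Modeling Assumptions

The unicast error bound in [1] depends on $\max_{v,u}(1-e_v)r_{vu}$ being less than 1, whereas our gadget has links of rate 1. These links are not essential.

**Proposition 1** *Fix $k\ge2$ and $\lambda\in(1/k,1)$. For large $n$ and $2\le q\le n$, acyclic networks with all rates at most $\lambda$ still force a loss of $n^{\Omega(\log q)}$. Theorem 2 also holds for such networks, with $1-n^{-c}$ replaced by a positive constant. The constants depend on $k$ and $\lambda$.*

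Some limit on duplicates is essential. If a node treats arbitrarily many copies as independent queries, the model becomes a branching Markov decision process [6]. On an acyclic network, backward induction then gives a simultaneously optimal policy. However, even a generous limit restores the lower bound.

**Proposition 2** *Suppose each node acts on its first $C$ accepted copies, with fresh randomness each time, and define $P^*$ in this model. For $n,k,q,\varepsilon$ as in Theorem 1 and $1\le C\le n^{\varepsilon/26}$, some acyclic network forces a loss of at least $n^{(\varepsilon^2/156)\log q}$.*

## 5. RELATED WORK

Apart from [1], the closest work is on Steiner path aggregation [3]. There, $q$ terminals each propose a path to a root. The paths can be merged into an arborescence in which each terminal changes path $O(\log q)$ times, and a binary tree shows that this is tight. Our two bounds have the same outline. Multicast requires, in addition, a gadget in which a conflict costs a polynomial factor despite randomization (Lemma 1), and a way to merge branching routes that may contain cycles (Lemma 4 and Theorem 3).

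Our random order is the classical record-counting device, used for example in least-element lists [4]. The second moment calculation in Lemma 1 follows the path-overlap method for oriented percolation [5].

In anypath routing, a packet is sent to several neighbors but only one forwards it, and shortest-path methods still apply [10]. Ke et al. [8] study the complexity of improving reliability with a global budget of new links, including versions with several sources. Chechik et al. [2] construct sparse subgraphs that approximately preserve reliability in undirected networks. We know of no earlier bound on the loss of a common policy against source-specific policies with the same fan-out in this model.

## 6. CONCLUSIONS AND FUTURE WORK

Simultaneous optimality in the SQM does not survive multicast with duplicate suppression. On acyclic networks, the worst-case loss jumps from 1 at $k=1$ to $n^{\Theta(\log n)}$ at $k=2$. Cycles do not increase the order of this exponent.

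For fixed $k$, the constant in the exponent lies between $1/24$ and $6$, and we have not determined it. We also do not know whether the loss is polynomial when all rates are at most a fixed $\lambda<1/k$, or when the common policy may use a larger fan-out than its competitors.

## APPENDIX

### Proof of Lemma 1

Paths from $L_0$ to $L_D$ correspond to strings $X\in\{1,\dots,k\}^{D+h}$. The link $f_i(X)$ by which the path leaves $L_i$ corresponds to the window $X_{i+1}\cdots X_{i+h+1}$, for $0\le i<D$. In the first two steps, nodes outside $L_0\cup\dots\cup L_{D-1}$ use all their links, of which they have at most two.

*Lower bound on $B^*$.* Let every node of $L_0\cup\dots\cup L_{D-1}$ use its $k$ side links. A query from $b$ reaches all these nodes, so
$$B^*\ge1-\left(1-\frac1{kND}\right)^{kND}\ge\frac12.$$

*Lower bound on $A^*$.* Let these nodes use their $k$ forward links instead, and let $Z$ count the open paths from $L_0$ to $L_D$. Then $\mathbb EZ=k^{D+h}k^{-D}=N$. Two paths sharing $J$ links are both open with probability $k^{J-2D}$. Hence
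$$\mathbb EZ^2=N^2\,\mathbb E[k^J],$$
where $J$ is the number of links shared by two independent uniform strings $X,X'$.

Call an interval of positions *long* if its length is at least $h+1$. There are $D(D+1)/2\le D^2$ long intervals. We have $J=\sum_I(|I|-h)$, where $I$ ranges over the maximal intervals of agreement between $X$ and $X'$ that are long. Therefore
$$k^J\le\sum_{\mathcal F}\ \prod_{I\in\mathcal F}k^{|I|-h}\,\mathbf 1[X=X'\text{ on }I],$$
where $\mathcal F$ ranges over all families of pairwise disjoint long intervals, including the empty family. The term for $\mathcal F$ has expectation $N^{-|\mathcal F|}$. Thus
$$\mathbb E[k^J]\le(1+1/N)^{D^2}<3.$$
By Cauchy–Schwarz, $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2>1/3$. The link $(z,o)$ is open independently with probability $1/g$, so $A^*\ge1/(3g)$.

*The conflict.* Fix any policy. Let $y_f$ be the probability that forward link $f$ is selected by its tail. For $v\in L_i$ with $i<D$, define
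$$\delta(v)=1-\frac1k\sum_{f\text{ forward from }v}y_f,\qquad\delta_i=\frac1N\sum_{v\in L_i}\delta(v),\qquad\Delta=\sum_{i<D}\delta_i.$$
Node $v$ selects at most $k$ links, so it selects at most $k\delta(v)$ side links in expectation. Its expected number of open side links is at most $\delta(v)/(ND)$. Reaching $o$ requires that $(z,o)$ or some side link be open. Hence
$$B_\Pi\le\frac1g+\frac\Delta D.\tag{A.1}$$

Let $m(v)$ be the expected number of open paths from $L_0$ to $v$, and put $M_i=\sum_{v\in L_i}m(v)$. Then $M_0=N$. The out-set of $v$ is independent of the earlier layers, so
$$M_{i+1}=\sum_{v\in L_i}m(v)(1-\delta(v)).$$
Summing over $i<D$ gives $\sum_vm(v)\delta(v)=M_0-M_D\le N$. Every path from $a$ to $o$ passes through $L_0$. Counting open paths from $L_0$ to $o$, we get
$$A_\Pi\le\sum_v\frac{m(v)\delta(v)}{ND}+\frac{M_D}g\le\frac1D+\frac{M_D}g.\tag{A.2}$$

The links of a path have distinct tails. Thus, for uniform $X$,
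$$M_D=N\;\mathbb E\prod_{i<D}y_{f_i(X)}.$$
Choose a residue class $I\subseteq\{0,\dots,D-1\}$ modulo $h+1$ with $\sum_{i\in I}\delta_i\ge\Delta/(h+1)$. The windows for $i\in I$ are disjoint, so the corresponding links $f_i(X)$ are independent. Each is uniform among the forward links leaving $L_i$, so $\mathbb Ey_{f_i(X)}=1-\delta_i$. Bounding the other factors by 1 gives
$$M_D\le N\prod_{i\in I}(1-\delta_i)\le N\exp\!\left(-\frac\Delta{h+1}\right).\tag{A.3}$$

If $\Delta\le g$, then (A.1) gives $B_\Pi\le2/g$. Suppose $\Delta>g$. Since $2^h\le N<kg^4$, both $h+1$ and $\ln(Ng)$ are at most $\log(kg^5)$. Admissibility gives $\Delta/(h+1)\ge\ln(Ng)$. Then $M_D\le1/g$ by (A.3), and $A_\Pi\le2/g^2$ by (A.2). □

### Proof of Lemma 2

A query from $s_x$ succeeds exactly when it crosses each of the $d$ gadgets between $s_x$ and the root. These crossings depend on the out-sets of disjoint sets of nodes. Hence $P_\Pi(s_x)$ is a product of $d$ factors, each being the $A_\Pi$ or $B_\Pi$ of one gadget. The factors can be maximized separately, so $P^*(s_x)$ is the corresponding product of factors $A^*$ and $B^*$.

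Label the two inputs of each gadget by $A_\Pi/A^*$ and $B_\Pi/B^*$. Then $\rho_\Pi(x)$ is the product of the labels from the root to $s_x$. In every gadget, both labels are at most 1 and one is at most $\eta$. Following the smaller label from the root proves the first inequality. The $p$-th powers of the two labels sum to at most $1+\eta^p$, so induction on $d$ proves the second. □

### Proof of Theorem 1

Take $g=\lfloor n^{\varepsilon/12}\rfloor$ and $d=\lfloor\log\min\{q,\,n^{\varepsilon/2}/3\}\rfloor$. Since $kg^5\le n^2$, this $g$ is admissible for large $n$. The network $\mathcal T_d$ has at most $q$ sources and at most $3kg^62^d\le n$ nodes.

For large $n$, we have $g/6\ge n^{\varepsilon/13}$ and $\min\{q,n^{\varepsilon/2}/3\}\ge\max\{2,q^{\varepsilon/3}\}$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, it follows that $d\ge(\varepsilon/6)\log q$. By Lemma 2, every policy has loss at least
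$$(g/6)^d\ge n^{(\varepsilon^2/78)\log q}.$$

For fixed $k$, take instead $g=\lfloor n^{1/12}\rfloor$ and $d=\lfloor\log(n/(3kg^6))\rfloor=(1/2-o(1))\log n$. □

### Proof of Theorem 2

Fix an admissible constant $g$ with $\eta\le1/2$. In $\mathcal T_d$, put $p_x=P^*(s_x)$ for $|x|=d$, and let $\theta=\min_xp_x/k$. By Lemma 1 and the product formula in the proof of Lemma 2, $\theta\ge2^{-O(d)}$.

Take $M=\lceil d/\theta\rceil$ disjoint copies of $\mathcal T_d$. For each $x$, add a source $s'_x$ at the root of a new binary tree with $M$ leaves and links of rate 1. Its $j$-th leaf has a link of rate $\theta/p_x\le1/k$ to $s_x$ in the $j$-th copy. All new nodes have expertise zero. The network has $2^{O(d)}$ nodes.

Let the new trees use all their links, and let every copy use a policy optimal for $s_x$. Then $s'_x$ has $M$ independent chances of success, each of probability $\theta$. Hence
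$$P^*(s'_x)\ge1-(1-\theta)^M\ge1-\exp(-d).$$

Now let $\Pi$ be any policy, and let $\Pi_j$ be its restriction to the $j$-th copy. The union bound and Lemma 2 give
$$\sum_xP_\Pi(s'_x)\le\sum_{j=1}^M\sum_x\theta\,\rho_{\Pi_j}(x)\le M\theta(1+\eta)^d\le(d+1)(3/2)^d.$$
The average over the $2^d$ new sources is at most $(d+1)(3/4)^d$. Taking $d=\lfloor c'\log n\rfloor$ for a small enough constant $c'>0$ completes the proof. □

### Proof of Lemma 3

Let $R=\{u\in V\cup\{\top\}:v\leadsto_{T'}u\}$. The event $\top\in R$ has probability $P^{T'}_\Pi(v)$.

Suppose that $\top\notin R$ but $v\leadsto_T\top$. On a witnessing path, let $u$ be the last node in $R$; it exists because $v\in R$. The successor of $u$ is outside $R$, so $u\in T\setminus T'$. The rest of the path shows that
$$u\leadsto_{T\setminus(R\cap T')}\top.$$
For any fixed set $R_0$, the event $R=R_0$ is determined by the out-sets of nodes in $R_0\cap T'$. Given $R=R_0$, the displayed event for a fixed $u$ depends only on other out-sets. Its conditional probability is therefore at most $P^T_\Pi(u)$. Summing over $u\in R_0\cap(T\setminus T')$ and averaging over $R_0$ bounds the probability of this case by
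$$\sum_{u\in T\setminus T'}\Pr[u\in R]\,P^T_\Pi(u).$$
Finally, $\Pr[u\in R]=P^{T'}_\Pi(v,u)$. □

### Proof of Lemma 4

*Pruning.* Fix a policy $\Pi$ and thresholds $\tau(v)\ge0$. Start with $T=V$. While some $v\in T$ has $P^T_\Pi(v)<\tau(v)$, delete it from $T$. By Lemma 3, this deletion decreases $P^T_\Pi(s)$ by at most $P_\Pi(s,v)\tau(v)$, for every $s$. The final set therefore satisfies $P^T_\Pi(v)\ge\tau(v)$ for all $v\in T$, and
$$P^T_\Pi(s)\ge P_\Pi(s)-\sum_{v\in V}P_\Pi(s,v)\,\tau(v)\qquad\text{for all }s.\tag{A.4}$$

*An approximate triangle inequality.* We claim that, for every policy $\Pi$ and all nodes $s,v$,
$$P_\Pi(s,v)\,P^*(v)\le2n\,P^*(s).\tag{A.5}$$
Assume $P^*(v)>0$. Prune an optimal policy $\Pi'$ for $v$ with the constant threshold $P^*(v)/(2n)$, obtaining a set $T$. By (A.4), $P^T_{\Pi'}(v)\ge P^*(v)/2>0$, so $v\in T$.

Consider the policy that follows $\Pi'$ on $T$ and $\Pi$ elsewhere. Reveal the out-sets outside $T$. Any path from $s$ to $v$ has a first node in $T$. So, with probability at least $P_\Pi(s,v)$, some $u\in T$ satisfies $s\leadsto_{V\setminus T}u$. Choose such a $u$ using only the revealed out-sets. Conditionally on them, $u\leadsto_T\top$ has probability at least $P^*(v)/(2n)$. This policy succeeds from $s$ with probability at most $P^*(s)$, which proves (A.5).

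*The set $T_s$.* Let $\Pi_s$ be a deterministic optimal policy for $s$. Prune it with $\tau(v)=P^*(v)/(4n^2)$, obtaining $T_s$. The required inequality holds on $T_s$ by construction. By (A.5), each term of the sum in (A.4) is at most $P^*(s)/(2n)$. Hence $P^{T_s}_{\Pi_s}(s)\ge P^*(s)/2>0$, and $s\in T_s$. □

### Proof of Theorem 3

We may assume that every source has $P^*(s)>0$. Put $P^*(\top)=1$. Fix an order of the sources, and let $\Pi$ be the resulting policy. Let $U_c$ be the set of nodes owned by $c$. It consists of $T_c$ minus the sets $T_{c'}$ of the predecessors $c'$ of $c$.

*One step.* For $v\in U_c$, Lemmas 3 and 4 give
$$\frac{P^*(v)}{4n^2}\le P^{T_c}_{\Pi_c}(v)\le\sum_{u\in(T_c\setminus U_c)\cup\{\top\}}P^{U_c}_{\Pi_c}(v,u)\,P^*(u).$$
The sum has at most $n$ terms. Some $u$ in its range therefore satisfies
$$P^{U_c}_{\Pi_c}(v,u)\,P^*(u)\ge\frac{P^*(v)}{4n^3}.\tag{A.6}$$
Let $\mathrm{next}(v)$ be the first such $u$ in a fixed ordering of $V\cup\{\top\}$. It is either $\top$ or a node whose owner precedes $c$. It depends only on $v$, on $c$ and on the *set* of predecessors of $c$, and not on their order.

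*The chain.* Iterating from a source $s$ gives a chain $s=v_0,v_1,\dots,v_\ell=\top$. The owners $c_0,\dots,c_{\ell-1}$ of its nodes are distinct. The events $v_i\leadsto_{U_{c_i}}v_{i+1}$ are independent, because the sets $U_{c_i}$ are disjoint. Since $\Pi$ agrees with $\Pi_{c_i}$ on $U_{c_i}$, repeated use of (A.6) gives
$$P_\Pi(s)\ge\prod_{i<\ell}P^{U_{c_i}}_{\Pi_{c_i}}(v_i,v_{i+1})\ge\frac{P^*(s)}{(4n^3)^\ell}.\tag{A.7}$$

*The length of the chain.* Owners and chains can be defined in the same way for any ordered subset $S$ of the sources. We claim that if $|S|=m\ge1$, the order is uniform and $v\in\bigcup_{c\in S}T_c$, then the length $\ell$ of the chain from $v$ satisfies $\mathbb E[2^\ell]\le m+1$.

We use induction on $m$. Condition on the owner $c$ of $v$ and on the set $S'$ of its predecessors. This fixes $\mathrm{next}(v)$ and leaves the order of $S'$ uniform. If $\mathrm{next}(v)=\top$, as must happen when $S'$ is empty, then $2^\ell=2$. Otherwise, the rest of the chain is the chain from $\mathrm{next}(v)$ defined by the order of $S'$, and the induction hypothesis applies. In both cases,
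$$\mathbb E[2^\ell\mid c,S']\le2(|S'|+1).$$
Fix any $c'\in S$ with $v\in T_{c'}$. The owner of $v$ comes no later than $c'$, so $\mathbb E|S'|\le(m-1)/2$. This proves the claim.

Let $\ell(s)$ be the length of the chain from source $s$. Summing the claim over the sources gives $\mathbb E\sum_s2^{\ell(s)}\le q(q+1)$. For some order, every source therefore has $\ell(s)\le\log(q(q+1))$. The theorem follows from (A.7). □

### Proof of Theorem 4

For the upper bound in (a), draw a node uniformly and use a policy optimal for it.

Both lower bounds use $\mathcal T_d$ with $d=\lfloor\log(n/(3kg^6))\rfloor$. Thus $2^d\ge n/(6kg^6)$ and $d\le\log n$. Both values of $g$ below are admissible for large $n$.

For (a), take $g=\lceil\log n\rceil$, so that $\eta d\le6$. By Lemma 2, every policy has $\sum_x\rho_\Pi(x)\le\exp(6)$. The same bound holds in expectation under a lottery. Some $x$ therefore has
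$$\mathbb E\rho_\Pi(x)\le\exp(6)\,2^{-d}=O(\log^6n/n).$$

For (b), take $g=\lfloor n^{\varepsilon/12}\rfloor$, and choose $p>0$ with $\eta^p=\varepsilon/8$. Then $1/p=\Omega(\log n)$ and $(1+\eta^p)^d\le n^{\varepsilon/5}$. For a menu $\mathcal M$ of at most $n^{1-\varepsilon}$ policies, Lemma 2 gives
$$\min_x\max_{\Pi\in\mathcal M}\rho_\Pi(x)^p\le2^{-d}\sum_{\Pi\in\mathcal M}\sum_x\rho_\Pi(x)^p\le6k\,n^{-3\varepsilon/10}.$$
Raising both sides to the power $1/p$ gives a source whose best ratio is $n^{-\Omega(\log n)}$. □

### Proof of Proposition 1

Put $\mu=k\lambda>1$. We first replace a reliable tree that delivers a query to $m$ targets. Take a complete $k$-ary tree of the least depth $t$ with $\lambda\mu^t/2\ge m\ln(2m)$. Give each leaf one link to a target, and give every link rate $\lambda$. This tree has $(2m)^{O(1)}$ nodes.

Suppose all links are used, and let $Y$ count the leaves reached. Then $\mathbb EY=\mu^t$. Grouping pairs of leaves by the depth $j$ of their last common ancestor gives
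$$\mathbb EY^2\le\sum_{j=0}^t\mu^{2t-j}\le\mu^{2t}\frac\mu{\mu-1}.$$
By the Paley–Zygmund inequality, $\Pr[Y\ge\mu^t/2]\ge(\mu-1)/(4\mu)$.

Assign targets to leaves independently and uniformly. Given $Y\ge\mu^t/2$, a particular target is missed with probability at most $(1-\lambda/m)^{\mu^t/2}\le1/(2m)$. Hence, for some fixed assignment, all targets are reached with probability at least $c_0=(\mu-1)/(8\mu)$.

Use this replacement for both input trees of the gadget, and lower the remaining rates of 1 to $\lambda$. For $g\ge k$, all rates are now at most $\lambda$. The derivations of (A.1)–(A.3) are unchanged, and the lower bounds on $A^*$ and $B^*$ are multiplied by $c_0\lambda$. Thus Lemma 2 holds with $\eta=6/(c_0\lambda g)$, for a gadget with $g^{O(1)}$ nodes.

Take $g=\lfloor n^{c_1}\rfloor$, with $c_1>0$ small enough that the gadget has at most $\sqrt n$ nodes. With $d=\lfloor\log\min\{q,\sqrt n\}\rfloor$, the loss is at least $\eta^{-d}=n^{\Omega(\log q)}$.

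For the additive statement, repeat the proof of Theorem 2 with this gadget and a constant $g$ large enough that $\eta\le1/2$. Replace the trees at the new sources in the same way. The size remains $2^{O(d)}$, the upper bound on the average is unchanged, and $P^*(s'_x)\ge c_0(1-\exp(-d))$. □

### Proof of Proposition 2

Use the network from the first part of Theorem 1. The nodes' first actions alone realize the original process, so the optimal probabilities do not decrease.

Fix a policy, and define $\delta(v)$, $\Delta$, $m(v)$ and $M_i$ in each gadget exactly as in the original process. Condition on everything upstream of the input through which the query enters a gadget. Because the network is acyclic, the number of times a node acts is independent of its own random choices.

If the input is $b$, every node acts at most $C$ times. The crossing probability is then at most $C$ times the right side of (A.1). If the input is $a$, every node of $L_0$ acts at most $C$ times. By induction on the layers, a corridor node $v$ acts at most $Cm(v)$ times in expectation. The crossing probability is then at most $C$ times the right side of (A.2).

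Walk from the root, choosing input $a$ when $\Delta>g$ and input $b$ otherwise. For the resulting source, each conditional crossing probability is at most $2C/g^2$ or $2C/g$, respectively. By Lemma 1, this source's optimum is at least the product of the corresponding factors $1/(3g)$ and $1/2$. The loss is therefore at least
$$\left(\frac g{6C}\right)^d\ge n^{(\varepsilon/26)(\varepsilon/6)\log q}=n^{(\varepsilon^2/156)\log q}.\qquad\square$$
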